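# Tail probabilities of dependent designs for stochastic approximation of score functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace in the score equations of a Gaussian process can be estimated from $N$ random probe vectors. Stein, Chen and Anitescu (2013) showed that $\pm1$ probes based on a factorial design are exact on diagonal blocks of size $N$ and never have larger variance than independent signs. We study how far this guarantee extends beyond the variance. For small $\delta$, in the worst case over matrices and dimensions, their design needs order $\varepsilon^{-2}\log^2(1/\delta)$ probes to keep the error below a fraction $\varepsilon$ of the Frobenius norm with probability $1-\delta$. For independent signs, order $\varepsilon^{-2}\log(1/\delta)$ suffices.

Our main result covers all designs whose probe matrix has entries $0,\pm1$ up to row scaling, in dimension at least $2N$. If such a design is exact on blocks of size $b$ and obeys the Hanson–Wright bound for independent probes with a fixed constant, then $b=O(N\log\log N/\log N)$. We construct one with $b$ of order $N/\log N$, and we show that real-valued probes attain $b=N$. However, in dimension at least $r^2\log r$, a design of $r$ real probes that is exact on blocks of size $N$ can match $N$ independent signs for every matrix and convex loss only if $r/N\to\infty$ as $N\to\infty$. The lower bounds for general designs concern very small probabilities. They rest on a counting theorem, which also shows that there are at most $\exp\{O(N^2\log\log N/\log N)\}$ Hadamard matrices of order $N$.

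## 1. Introduction

Fitting a Gaussian process to a large data set by maximum likelihood is difficult mainly because the covariance matrix is too large to factor. Suppose that $Z\in\mathbb R^n$ is Gaussian with mean 0 and covariance matrix $K(\theta)$, and let $K_i=\partial K/\partial\theta_i$. The $i$th score equation sets $Z'K^{-1}K_iK^{-1}Z$ equal to $\operatorname{tr}(K^{-1}K_i)$. The quadratic form costs one linear solve, while direct evaluation of the trace costs $n$. Anitescu, Chen and Wang (2012) replace the trace by the estimator of Hutchinson (1990), which gives

$$
\frac12Z'K^{-1}K_iK^{-1}Z-\frac1{2N}\sum_{j=1}^NU_j'K^{-1}K_iU_j=0 .
\tag{1.1}
$$

The entries of the probes $U_1,\dots,U_N$ are independent signs, that is, independent variables equal to $\pm1$ with probability $\frac12$ each. Stein, Chen and Anitescu (2013) bound the statistical efficiency of (1.1), and they show that making the probes dependent can reduce its variance.

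To describe their result, define a *design* to be a random real $n\times N$ matrix $U$, with columns $U_j$, such that $G=UU'/N$ has mean $I$. The design estimates $\operatorname{tr}(M)$ by $\operatorname{tr}(MG)$, with error

$$
\Delta(M)=\operatorname{tr}(MG)-\operatorname{tr}(M).
$$

The error depends only on the symmetric part of $M$, so we take $M$ to be symmetric throughout.

Let $n=bm$ and divide the coordinates into $m$ consecutive blocks of size $b$. We call a design *exact on blocks of size $b$* if the diagonal blocks of $G$ are identity matrices with probability 1. Such a design makes no error when $M$ is block diagonal, and it must have $b\le N$. Write $M^o$ for $M$ with its diagonal blocks set to 0, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. The design of Stein, Chen and Anitescu has entries $\pm1$, is exact on blocks of the largest possible size $b=N$, and satisfies

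$$
\operatorname{var}\Delta(M)=\frac2N\|M^o\|_F^2 .
\tag{1.2}
$$

Independent signs have variance $\frac2N\sum_{k\ne\ell}M_{k\ell}^2$. Thus the dependent design removes the terms within blocks and leaves the others unchanged.

Those authors point out that their comparison concerns variances and that, as Avron and Toledo (2011) found, error probabilities may rank trace estimators differently. For independent signs, the Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives an absolute constant $A$ such that

$$
\Pr\{|\Delta(M)|\ge t\}\le2\exp\left\{-\frac NA\min\left(\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\right)\right\}
\tag{1.3}
$$

for all $M\ne0$ and $t>0$. Cortinovis and Kressner (2022) provide explicit constants. The important feature of (1.3) is that the whole exponent is proportional to $N$. Our question is whether a design can be exact on large blocks and keep this feature.

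Three bodies of earlier work bear on the question. The first treats independent probes. For positive semidefinite $M$, order $\varepsilon^{-2}\log(1/\delta)$ independent sign vectors give relative error $\varepsilon$ with probability $1-\delta$ [Roosta-Khorasani and Ascher (2015)]. Wimmer, Wu and Zhang (2014) give a lower bound of the same order for methods that observe quadratic forms. These results do not address the cost of exactness on blocks. Nonlinear methods such as Hutch++ [Meyer et al. (2021)] are not designs in our sense.

The second treats structured probes. Hadamard vectors and graph colorings are widely used to cancel selected entries of $M$ [Bekas, Kokiopoulou and Saad (2007), Stathopoulos, Laeuchli and Orginos (2013), Frommer, Rinelli and Schweitzer (2023)]. See Epperly, Kressner and Nakatsukasa (2026) for a recent survey. This work analyzes particular constructions, whereas we seek bounds that hold for every construction.

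The third is combinatorial. If a $\pm1$ design is exact on blocks of size $N$, each block of $U$ is a Hadamard matrix. We will see that (1.3) then requires the existence of $e^{cN^2}$ Hadamard matrices of order $N$, for some $c>0$ depending on $A$. The best earlier upper bound that we know of is $2^{(1-c')N^2/2}$ for a small $c'>0$ [Ferber, Jain and Zhao (2022)], which does not exclude this possibility. We obtain a bound of the form $e^{o(N^2)}$ from the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024).

Section 2 determines the worst-case tails of the design of Stein, Chen and Anitescu, up to constants in the exponent. Section 3 gives the counting theorem and the resulting lower bounds for general designs. Section 4 constructs designs that satisfy both (1.2) and (1.3). One of them shows that our bound on the block size for rescaled $0,\pm1$ probes is sharp up to a factor of order $\log\log N$. Section 5 discusses limitations and open problems. Logarithms are natural, and $C,C_1,C_2$ and $c$ denote positive absolute constants from now on.

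## 2. Tails of factorial designs

This section considers the design in equation (3.1) of Stein, Chen and Anitescu (2013). Let $b=N$, and fix $\beta_1,\dots,\beta_N\in\{\pm1\}^N$ with $\sum_j\beta_j\beta_j'=NI$. The $k$th block of $U_j$ is

$$
Y_{jk}X_k\beta_j,\qquad k=1,\dots,m,
\tag{2.1}
$$

where the $X_k$ are diagonal matrices, and their diagonal entries and the $Y_{jk}$ are independent signs.

All of our examples arise from one statistical model. For an orthogonal projection $P$, let

$$
K(\theta)=I+(\theta-1)P,\qquad\theta>0 .
\tag{2.2}
$$

The condition number is at most $\max(\theta,1/\theta)$, and $K^{-1}\partial K/\partial\theta=P/\theta$. The maximum likelihood estimate is $\hat\theta=Z'PZ/\operatorname{tr}(P)$, while the solution of (1.1) is $\tilde\theta=Z'PZ/\operatorname{tr}(PG)$. Hence

$$
\hat\theta/\tilde\theta-1=\Delta(P)/\operatorname{tr}(P).
$$

If $\operatorname{tr}(PG)=0$, then (1.1) almost surely has no solution.

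Suppose that $N$ sites are observed on each of $m$ days, that each day forms a block, and that $P$ averages over days at each site. Every block of $P$ is then $I/m$. Since $\beta_j'X_kX_\ell\beta_j=\operatorname{tr}(X_kX_\ell)$ for all $j$, we have

$$
\Delta(P)=\frac1{mN}\sum_{k\ne\ell}\Biggl(\sum_{j=1}^NY_{jk}Y_{j\ell}\Biggr)\operatorname{tr}(X_kX_\ell).
\tag{2.3}
$$

For $m=2$, this equals $S_1S_2/N$, where $S_1$ and $S_2$ are independent sums of $N$ signs. As $N\to\infty$, it converges in distribution to a product of two independent standard normal variables. With independent probes, the error is $1/N$ times a sum of $N^2$ independent signs, and its limit is standard normal. Both errors have variance 1. The limiting probability of an error beyond five standard deviations is about $0.002$ for (2.1) and about $6\times10^{-7}$ for independent probes.

The next result shows that this exponential tail is the worst possible and that it occurs for every $N$. Write $\sigma^2(M)$ for the variance in (1.2). All proofs are in the Appendix.

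**Theorem 2.1.** *Consider the design (2.1), with any admissible $\beta_1,\dots,\beta_N$.*

(a) *For every $m$, every $M$ with $\sigma(M)>0$ and every $t>0$,*
$$\Pr\{|\Delta(M)|\ge t\sigma(M)\}\le8e^{-t/6}.$$

(b) *For every $t\ge1$, there are an $m$ and an orthogonal projection $P$ of rank $N$ such that $\sigma(P)\ge1$ and*
$$\Pr\{\Delta(P)\ge t\sigma(P)\}\ge e^{-44t}.$$
*If $t\le N$, one can take $m=2$.*

Suppose we require $\Pr\{|\Delta(M)|\ge\varepsilon\|M\|_F\}\le\delta$ for all $m$ and all $M\neq0$. By (a), it suffices that $N\ge72\,\varepsilon^{-2}\log^2(8/\delta)$. Taking $t=\max(1,\varepsilon\sqrt N)$ in (b) shows that $N\ge(44\varepsilon)^{-2}\log^2(1/\delta)$ is necessary when $\delta<e^{-44}$. In contrast, for $\varepsilon\le1$, any design satisfying (1.3) meets the requirement once $N\ge A\varepsilon^{-2}\log(2/\delta)$.

When the $\beta_j$ come from a saturated two-level factorial design, the same loss occurs for relative error, which is the criterion of Avron and Toledo (2011).

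**Theorem 2.2.** *Let $N$ be a power of 2, let $m\ge2$, and take the $\beta_j$ in (2.1) from the saturated two-level factorial design. For $N^{-1/2}\le\varepsilon\le1$, there is an orthogonal projection $P$ of rank 1 such that*
$$\Pr\{\Delta(P)\ge\varepsilon\}\ge\exp(-46\,\varepsilon\sqrt N).$$

Since $\|M\|_F\le\operatorname{tr}(M)$ for positive semidefinite $M$, Theorem 2.1(a) gives a matching upper bound. For small $\delta$, the worst-case number of factorial probes needed for relative error $\varepsilon$ is therefore of order $\varepsilon^{-2}\log^2(1/\delta)$.

The proof of Theorem 2.2 uses the indicator of a subgroup, a standard extremal vector for discrete Fourier transforms [Donoho and Stark (1989)]. Fandina, Høgsgaard and Larsen (2023) use such vectors in a similar way for fast Johnson–Lindenstrauss transforms.

## 3. Lower bounds for general designs

One could try to improve (2.1) by permuting its rows and columns at random, or by drawing a different Hadamard matrix for each block. This section shows that no such change yields (1.3) with a constant independent of $N$.

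The starting point is that a design satisfying (1.3) must have many possible outcomes. Suppose that $n\ge2N$ and that $U$ takes at most $e^{\eta}$ values. Let $U^0$ be a most likely value, and let $P$ project onto a subspace of dimension $n-N$ orthogonal to the columns of $U^0$. Then

$$
\Pr\{\operatorname{tr}(PG)=0\}\ge e^{-\eta}.
\tag{3.1}
$$

On this event, $|\Delta(P)|=n-N=\|P\|_F^2$. Since $\|P\|=1$, the bound (1.3) implies

$$
\frac{nN}{2A}\le\eta+\log2 .
\tag{3.2}
$$

For example, (2.1) uses only $2n$ random signs, so it requires $A\ge cN$.

To apply (3.2) to an arbitrary discrete design, we must count the possible blocks.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $N\ge3$, $q\ge1$ and $k\ge1$ be integers, and let $Q$ be a positive definite $N\times N$ matrix. The number of sequences $x_1,\dots,x_k$ of nonzero vectors in $\{-q,\dots,q\}^N$ with $x_i'Qx_j=0$ for all $i\ne j$ is at most $e^{h(N,q)}$, where*

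$$
h(N,q)=CN^2\,\frac{\log(2q+1)\,\log(q\log N)}{\log N}.
$$

*In particular, there are at most $\exp\{O(N^2\log\log N/\log N)\}$ Hadamard matrices of order $N$.*

The proof follows the lattice of integer vectors orthogonal to the vectors already chosen. Each new vector either belongs to a short list determined by this lattice, or it substantially reduces a measure of the lattice's density. For fixed $q$, the second alternative can occur only $O(N\log\log N/\log N)$ times.

Call a design *$q$-discrete* if, with probability 1, every row of $U$ is a real multiple of a vector in $\{-q,\dots,q\}^N$. All designs with entries $\pm1$ are 1-discrete. So are coloring designs, in which each row has one nonzero entry. We assume nothing about independence between blocks, and we do not assume (1.2).

**Theorem 3.2.** *Let $N\ge3$ and $n\ge2N$. For every $q$-discrete design with $N$ probes that is exact on blocks of size $b$, there is an orthogonal projection $P$ of rank $n-N$ such that*

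$$
\Pr\{\operatorname{tr}(PG)=0\}\ge\exp\{-n\,h(N,q)/b\}.
$$

*If the design satisfies (1.3), then $b\le A\{2h(N,q)+1\}/N$. For $q=1$, this gives*

$$
b\le C_1A\,\frac{N\log\log N}{\log N}.
\tag{3.3}
$$

Consider a $\pm1$ design with $b=N$. The theorem supplies a model (2.2) in which (1.1) has no solution with probability at least $\exp\{-O(nN\log\log N/\log N)\}$. With independent signs, the same event has probability at most $2^{-nN/2}$, because a subspace of dimension $N$ contains at most $2^N$ sign vectors. The ratio of the two exponents tends to 0 as $N$ increases.

Allowing a few more levels does not help. For $b=N$ and bounded $A$, Theorem 3.2 forces $\log q$ to grow at least like $\sqrt{\log N}$.

The variance comparison of Stein, Chen and Anitescu involves no constant factor. Its most direct extension would say that some design, exact on blocks, has expected loss no greater than that of independent signs for every convex loss. The next result rules this out for large $N$ and $n$, even if the design uses real entries and a constant multiple of $N$ probes. Exponential losses suffice. Write $\Delta_N^{\mathrm{ind}}(M)$ for the error of $N$ independent sign vectors.

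**Theorem 3.3.** *Let $r\ge3$ and $n\ge r^2\log r$. Suppose that a design with $r$ real probes is exact on blocks of size $b$ and satisfies*

$$
E\exp\{\Delta(M)\}\le E\exp\{\Delta_N^{\mathrm{ind}}(M)\}\quad\text{for every symmetric }M.
\tag{3.4}
$$

*Then $bN\le C_1r^2\log\log r/\log r$. In particular, if $b=N\geq 3$, then $r\ge cN(\log N/\log\log N)^{1/2}$.*

Condition (3.4) can be met with $r=bN$ by ordinary stochastic probing. Split each independent sign vector into $b$ vectors according to position within the block, and add their quadratic forms. The resulting estimator is exact on blocks. It is also the average of the independent estimator over sign changes of the $b$ classes of coordinates, so Jensen's inequality gives the comparison for every convex loss.

## 4. Designs with light tails

This section gives two designs that satisfy both (1.2) and (1.3). In each, the $m$ blocks of $U$ are independent copies of a random $b\times N$ matrix $B$ with $BB'=NI$.

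In the *orthogonal design*, $B$ is $\sqrt N$ times the first $b$ rows of a uniformly distributed $N\times N$ orthogonal matrix. It can be generated by orthogonalizing Gaussian vectors, at a total cost of $O(nN^2)$ operations. This cost is paid only once if the probes are held fixed while (1.1) is solved. Unlike (2.1), the design exists for every $N$.

For the *ternary design*, let $\xi\in\mathbb R^N$ have independent entries equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Generate $y_1,\dots,y_b$ in order, drawing $y_a$ from the distribution of $\xi$ conditional on

$$
y_1'\xi=\dots=y_{a-1}'\xi=0\quad\text{and}\quad|\xi|^2\ge N/4,
\tag{4.1}
$$

where $|\cdot|$ is Euclidean length. The $a$th row of $B$ is $\sqrt N\,y_a'/|y_a|$. This design is 1-discrete, and its row multipliers lie between 1 and 2.

**Theorem 4.1.** *For every $m$, each of the following designs is well defined, is exact on blocks of size $b$, and satisfies (1.2) and (1.3):*

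(a) *the orthogonal design, for any $b\le N$, with $A=288$;*

(b) *the ternary design, for any $b\le N/\{8\log(N+1)\}$, with $A=2048$.*

With $b=N$, the orthogonal design has the same variance as (2.1) for every $M$. It therefore gives (1.1) the same covariance matrix and the same Godambe information, while avoiding the extra factor $\log(1/\delta)$ found in Section 2.

Part (b) nearly matches (3.3). For fixed $A\ge2048$ and large $N$, the largest block size on which a 1-discrete design with $n\ge2N$ can be exact while satisfying (1.3) lies between constant multiples of

$$
\frac N{\log N}\qquad\text{and}\qquad\frac{N\log\log N}{\log N}.
$$

The proof of (a) combines two known devices: comparison of uniform orthogonal matrices with Gaussian matrices [see Tropp (2012)], and the decoupling argument of Rudelson and Vershynin (2013). Part (b) uses the pigeonhole idea behind partial colorings [Beck (1981)]. It also uses a ternary analogue of the fact that Gaussian measures on lattices are sub-Gaussian, which goes back to Banaszczyk (1993).

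## 5. Discussion

The cost of exactness on blocks of size $N$ depends on how error is measured. For the variance there is no cost, as Stein, Chen and Anitescu showed. For the tail bound (1.3), real probes lose at most a constant factor in the exponent, whereas every sign design with $n\ge2N$ loses a factor that grows with $N$. For domination under all convex losses in large dimension, even real probes must be more numerous by a growing factor.

These results differ in practical weight. The failure of normality in (2.3) is visible at ordinary confidence levels. It suggests caution in using normal approximations for the Monte Carlo error of (2.1) when a few pairs of blocks account for most of the variance. When many weakly related blocks contribute, we expect the variance to remain a good guide. Theorems 3.2 and 3.3 concern worst-case matrices and extremely small probabilities, and their constants are large. They limit the guarantees that can be proved for a design, but they do not show that every sign design performs badly at conventional confidence levels.

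Several questions remain. We do not know whether the factor $\log\log N$ in (3.3) is needed. The ternary design uses zeros and row scaling, and we have no efficient way to sample from it. We have not shown that blocks of order $N/\log N$ are attainable with entries strictly $\pm1$. Finally, for $b=N$ and large $n$, the least number of probes for which (3.4) is possible lies between $cN(\log N/\log\log N)^{1/2}$ and $N^2$, and we have not determined its order.

## Appendix: Proofs

We use three elementary facts.

First, if $S$ is a sum of $N$ independent signs, then

$$
\Pr\{S\ge\sqrt{tN}\}\ge e^{-22t}\qquad\text{for }1\le t\le N.
\tag{A.1}
$$

To see this, put $k=\lceil8t\rceil\le9t$. If $k>N$, use $\Pr(S=N)=2^{-N}$. Otherwise, divide the signs into $k$ groups, each of size at least $N/(2k)$. By the Paley–Zygmund inequality and symmetry, a group of size $s$ has sum at least $\sqrt s/2$ with probability at least $3/32$. If this happens in every group, then $S\ge\sqrt{kN/8}\ge\sqrt{tN}$. Finally, $(3/32)^{9t}\ge e^{-22t}$.

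Second, an affine subspace of dimension $f$ contains at most $(2q+1)^f$ points with entries in $\{-q,\dots,q\}$, and at most $2^f$ sign vectors. Indeed, some $f$ coordinates determine a point of the subspace [Odlyzko (1988)].

Third, consider a design that is exact on blocks. Let $B_k$ be the $k$th block of rows of $U$, and from now on let $M_{k\ell}$ denote the blocks of $M$. For $J\subset\{1,\dots,m\}$, put

$$
\Delta_J=\frac1N\sum_{k\in J,\ \ell\notin J}\operatorname{tr}(B_k'M_{k\ell}B_\ell).
$$

Each ordered pair $k\ne\ell$ appears for one quarter of the subsets $J$, so

$$
\Delta(M)=2^{-m}\sum_J4\Delta_J .
\tag{A.2}
$$

By symmetry of $M$, we also have $\sum_{k\in J,\ell\notin J}\|M_{k\ell}\|_F^2\le\frac12\|M^o\|_F^2$.

**Proof of Theorem 2.1.** For (a), fix $J$. Condition on the $Y_{jk}$ with $k\in J$ and on the $X_\ell$ with $\ell\notin J$. Writing $X_{ka}$ for the $a$th diagonal entry of $X_k$ and $\beta_{ja}$ for the $a$th entry of $\beta_j$, we have

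$$
\Delta_J=\sum_{k\in J}\sum_{\ell\notin J}\sum_{a,j=1}^NX_{ka}Y_{j\ell}\,\frac{Y_{jk}\beta_{ja}(M_{k\ell}X_\ell\beta_j)_a}{N}.
$$

This is a bilinear form in the remaining independent signs. Because $\sum_j\beta_j\beta_j'=NI$, the sum of its squared coefficients is

$$
\frac1{N^2}\sum_{k\in J,\ \ell\notin J}\sum_j|M_{k\ell}X_\ell\beta_j|^2
=\frac1N\sum_{k\in J,\ \ell\notin J}\|M_{k\ell}\|_F^2\le\frac{\sigma^2(M)}4,
$$

whatever the values of the conditioning variables.

For $p\ge2$, the $L^p$ norm of a polynomial of degree 2 in independent signs is at most $p-1$ times its $L^2$ norm [O'Donnell (2014), Theorem 9.21]. By (A.2), the $L^p$ norm of $\Delta(M)$ is therefore at most $2p\sigma(M)$. If $t\ge4e$, Markov's inequality with $p=t/(2e)$ bounds the probability in (a) by $e^{-t/(2e)}\le e^{-t/6}$. If $t<4e$, the claimed bound exceeds 1.

For (b), use the projection in (2.3). It has rank $N$ and $\sigma^2(P)=2(m-1)/m$. If $t\le N$, take $m=2$. Then $\sigma(P)=1$ and $\Delta(P)=S_1S_2/N$, and applying (A.1) to both factors gives the result.

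If $t>N$, take $m=\lceil2t/N\rceil+1$, so that $mN\le4t$. All $2mN$ signs equal 1 with probability at least $2^{-8t}$. In that case, $\Delta(P)=(m-1)N\ge2t\ge t\sigma(P)$. ∎

**Proof of Theorem 2.2.** Let $N=2^d$. Index the probes and the coordinates within a block by $\mathbb F_2^d$, so that $\beta_{ja}=(-1)^{j\cdot a}$. Other sign conventions are absorbed by the $X_k$ and $Y_{jk}$. Choose a subspace $V\subset\mathbb F_2^d$ whose size $s$ satisfies $\varepsilon\sqrt N/2<s\le\varepsilon\sqrt N$. Let $z$ equal $(2s)^{-1/2}$ on the coordinates in $V$ of the first two blocks and 0 elsewhere, and put $P=zz'$.

With probability $4^{-s}$, we have $X_{1a}=X_{2a}=1$ for all $a\in V$. On this event, $z'U_j=(Y_{j1}+Y_{j2})\sqrt{s/2}$ for $j\in V^\perp$, and $z'U_j=0$ otherwise. Hence

$$
\Delta(P)=\frac sN\sum_{j\in V^\perp}Y_{j1}Y_{j2},
$$

which is an average of $N/s$ independent signs. Apply (A.1) to these signs with $t=\varepsilon^2N/s$, noting that $1\le t\le N/s$ and $t\le2\varepsilon\sqrt N$. We obtain

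$$
\Pr\{\Delta(P)\ge\varepsilon\}\ge4^{-s}e^{-22t}\ge\exp(-46\,\varepsilon\sqrt N).\qquad∎
$$

**Proof of Theorem 3.1.** We first state the facts about lattices that we need. Lengths, projections, determinants and duals all refer to the Euclidean inner product. The matrix $Q$ enters only where it is named.

A lattice is a discrete subgroup of $\mathbb R^N$. Its determinant is its covolume in its linear span, with $\det\{0\}=1$. Its dual is

$$
\Lambda^*=\{w\in\operatorname{span}\Lambda:w'z\in\mathbb Z\text{ for all }z\in\Lambda\}.
$$

A sublattice $L\subset\Lambda$ is primitive if $L=\Lambda\cap\operatorname{span}L$. In that case, the projection $\Lambda/L$ of $\Lambda$ onto $L^\perp$ is a lattice with determinant $\det\Lambda/\det L$. Replacing a nonprimitive $L$ by $\Lambda\cap\operatorname{span}L$ preserves its rank and reduces its determinant.

(F1) The map $H\mapsto F=\Lambda^*\cap H^\perp$ is a bijection between the primitive sublattices of $\Lambda$ and those of $\Lambda^*$. Since $F=(\Lambda/H)^*$, we have $\operatorname{rank}F=\operatorname{rank}\Lambda-\operatorname{rank}H$ and $\det H=\det\Lambda\,\det F$.

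(F2) For primitive sublattices $L,T$ of $\Lambda$, the ranks of $L\cap T$ and $L+T$ have the same sum as those of $L$ and $T$, and
$$\det(L\cap T)\det(L+T)\le\det L\,\det T.$$
The inequality holds because $(L+T)/T$ is an orthogonal projection of $L/(L\cap T)$ of the same rank.

(F3) A lattice $F$ of rank $f\ge1$ contains $f$ linearly independent vectors whose lengths have product at most $f^{f/2}\det F$. This follows from Minkowski's second theorem.

(F4) If $\Lambda$ has rank $d\ge1$ and all its sublattices have determinant at least 1, then
$$\sum_{z\in\Lambda}\exp\{-100\pi(\log d+2)^2|z|^2\}\le3/2$$
[Regev and Stephens-Davidowitz (2024), Theorem 1.2]. Consequently, such a lattice in $\mathbb R^N$ has at most $2\exp(C_1\rho^2\log^2N)$ points of length at most $\rho$.

The extremal sublattices used below belong to the canonical filtration of a lattice [Stuhler (1976), Grayson (1984)]. We derive the properties that we need.

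We may assume $k\le N$, since the $x_i$ are linearly independent. We may also assume $N\ge16$, since for smaller $N$ the trivial bound $(2q+1)^{N^2}$ suffices when $C$ is large. Put

$$
u=\log(q\log^2N),\qquad D=\tfrac14\log N .
$$

Then $u\ge1$, $e^u\ge2q+1$ and $e^{2u}\ge D$. For lattices $L\subset\Lambda\subset\mathbb Z^N$, define

$$
\varphi_s(L)=s\operatorname{rank}L-\log\det L,\qquad\Phi(\Lambda)=\max_{L\subset\Lambda}\varphi_{2u}(L).
$$

Because $(\det L)^2$ is a positive integer, maxima of $\varphi_s$ are attained, and $0\le\Phi(\Lambda)\le2uN$. Passing to a sublattice cannot increase $\Phi$.

For $x\in\Lambda\cap\{-q,\dots,q\}^N$, let $\Lambda_x=\{z\in\Lambda:z'Qx=0\}$. Call $x$ *cheap* for $\Lambda$ if $\Phi(\Lambda_x)\ge\Phi(\Lambda)-D$. The first three steps show that, for every $\Lambda\subset\mathbb Z^N$,

$$
\#\{x:x\text{ is cheap for }\Lambda\}\le\exp(C_2N/\log^2N).
\tag{A.3}
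$$

*Step 1: two lattices with few short vectors.* Fix a sublattice $T\subset\Lambda$ that maximizes $\varphi_u$. It is primitive.

A sublattice $\bar L$ of $\Lambda/T$ has a preimage in $\Lambda$ of rank $\operatorname{rank}T+\operatorname{rank}\bar L$ and determinant $\det T\det\bar L$. The maximality of $T$ gives $\log\det\bar L\ge u\operatorname{rank}\bar L$.

Next, let $F$ be a primitive sublattice of $T^*$, and let $H\subset T$ correspond to it under (F1). Then $\varphi_u(H)\le\varphi_u(T)$ gives

$$
\log\det F\ge-u\operatorname{rank}F.
\tag{A.4}
$$

The same bound follows for nonprimitive $F$. Thus (F4) applies to both $e^{-u}(\Lambda/T)$ and $e^uT^*$.

*Step 2: a cheap vector is $Q$-orthogonal to one of a few large sublattices of $T$.* Let $x$ be cheap, and let $L\subset\Lambda_x$ attain $\Phi(\Lambda_x)$. Then $L$ is primitive in $\Lambda_x$, and hence in $\Lambda$. So $H=L\cap T$ is primitive in $T$, and $z'Qx=0$ for all $z\in H$. By (F2),

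$$
\varphi_{2u}(H)\ge\varphi_{2u}(T)+\varphi_{2u}(L)-\varphi_{2u}(L+T)\ge\varphi_{2u}(T)-D,
$$

because $\varphi_{2u}(L)\ge\Phi(\Lambda)-D$ and $\varphi_{2u}(L+T)\le\Phi(\Lambda)$.

Put $F=T^*\cap H^\perp$ and $f=\operatorname{rank}F$. By (F1), the last display says that $2uf+\log\det F\le D$. Together with (A.4), this yields

$$
uf\le D,\qquad\det(e^uF)\le e^{D-uf}.
\tag{A.5}
$$

In particular, $f\le D\le e^{2u}$. If $f\ge1$, then (F3) provides $f$ independent vectors in $e^uF$ whose lengths have product at most $f^{f/2}e^{D-uf}\le e^D$. Every nonzero vector of $e^uT^*$ has length at least 1 by (A.4), so each of these vectors has length at most $e^D$.

These vectors determine $\operatorname{span}F$ and therefore $H$. Pad the list with zeros to length $\lfloor D\rfloor$. Since $e^{2D}=\sqrt N$, (F4) bounds the number of possible $H$ by

$$
\{2\exp(C_1\sqrt N\log^2N)\}^{D}.
\tag{A.6}
$$

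*Step 3: counting the cheap vectors.* Let $\bar x\in\Lambda/T$ be the projection of $x$. Then $|e^{-u}\bar x|\le e^{-u}q\sqrt N=\sqrt N/\log^2N$. By (F4), the number of possible $\bar x$ is at most

$$
2\exp(C_1N/\log^2N).
\tag{A.7}
$$

If two cheap vectors have the same $\bar x$ and the same $H$, their difference lies in $\operatorname{span}T$ and is $Q$-orthogonal to $H$. Since $Q$ is positive definite, these conditions define a subspace of dimension $\operatorname{rank}T-\operatorname{rank}H=f$. Each pair $(\bar x,H)$ therefore accounts for at most $(2q+1)^f\le e^{uf}\le e^D$ vectors, by (A.5). Multiplying this bound by (A.6) and (A.7) proves (A.3), because $\sqrt N\log^3N=O(N/\log^2N)$.

*Step 4: counting the sequences.* Given $x_1,\dots,x_k$, put $\Lambda^0=\mathbb Z^N$ and $\Lambda^i=(\Lambda^{i-1})_{x_i}$. Pairwise $Q$-orthogonality ensures that $x_i\in\Lambda^{i-1}$. The numbers $\Phi(\Lambda^i)$ are nonincreasing and lie in $[0,2uN]$. Hence $x_i$ fails to be cheap for $\Lambda^{i-1}$ for at most $2uN/D$ indices $i$.

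There are at most $2^N$ choices for this set of indices. Having fixed it, choose the vectors in order. There are at most $(2q+1)^N$ choices at an index in the set. At any other index, (A.3) applies, since the earlier vectors determine $\Lambda^{i-1}$. The logarithm of the number of sequences is therefore at most

$$
N\log2+\frac{C_2N^2}{\log^2N}+\frac{2uN^2}{D}\log(2q+1).
$$

Since $2u/D\le16\log(q\log N)/\log N$, the theorem follows. ∎

**Proof of Theorem 3.2.** Exactness implies that each row of $U$ has length $\sqrt N$. Each row is therefore $\sqrt N\,x'/|x|$ for some nonzero $x\in\{-q,\dots,q\}^N$. Rows in the same block are orthogonal. By Theorem 3.1 with $Q=I$, the matrix $U$ takes at most $e^{mh(N,q)}$ values.

The first claim is now (3.1) with $\eta=mh(N,q)$. Dividing (3.2) by $m\ge2$ gives $bN/(2A)\le h(N,q)+\frac12$, which proves the remaining claims. ∎

**Proof of Theorem 3.3.** Let $\mu(M)$ be the maximum of $v'Mv$ over sign vectors $v$. Applying (3.4) to $\lambda M$ gives $E\exp\{\lambda\operatorname{tr}(MG)\}\le e^{\lambda\mu(M)}$ for all $\lambda>0$. Hence $\operatorname{tr}(MG)\le\mu(M)$ almost surely. The convex hull of the matrices $vv'$ is an intersection of finitely many such half-spaces, so it contains $G$ almost surely. It follows that the range of $G$ is spanned by sign vectors.

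Choose a basis of the range consisting of sign vectors, and append zero columns if necessary to obtain an $n\times r$ matrix $V$. Then $G=VQV'$ for some positive definite $Q$. The rows of $V$ are nonzero elements of $\{0,\pm1\}^r$, and rows in the same block are $Q$-orthogonal.

Although $Q$ is random, only the relation

$$
R_Q=\{(x,y):x,y\in\{0,\pm1\}^r,\ x'Qy=0\}
$$

matters for counting. A pair $(x,y)$ belongs to $R_Q$ exactly when $xy'$ lies in the span of the matrices associated with the pairs in $R_Q$. This span is generated by $r^2$ such matrices, allowing repetitions. There are thus at most $9^{r^3}$ relations. For each one, Theorem 3.1 allows at most $e^{mh(r,1)}$ matrices $V$. Consequently, some fixed subspace $L$ of dimension at most $r$ satisfies

$$
\Pr(\operatorname{range}G=L)\ge9^{-r^3}e^{-mh(r,1)}.
$$

Let $P$ project onto $L^\perp$. Apply (3.4) to $-\lambda P$, cancel $e^{\lambda\operatorname{tr}P}$ and let $\lambda\to\infty$. This shows that $\Pr(\operatorname{range}G\subset L)$ is at most the probability that $N$ independent sign vectors all lie in $L$. That probability is at most $2^{-N(n-r)}$. Therefore

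$$
N(n-r)\log2\le mh(r,1)+r^3\log9 .
$$

Divide by $m=n/b$, and use $b\le r$ and $n\ge r^2\log r\ge2r$, to obtain

$$
\tfrac12bN\log2\le h(r,1)+\frac{r^2\log9}{\log r}.
$$

This proves the first claim. For the second, use $r\ge b=N$ and the fact that $\log r/\log\log r$ is increasing for $r\ge16$, adjusting $c$ for smaller $N$. ∎

**Proof of Theorem 4.1.** We first show that each design is well defined and satisfies

$$
E\exp\{\operatorname{tr}(W'B)\}\le\exp(\gamma^2\|W\|_F^2/2)\quad\text{for all }b\times N\text{ matrices }W,
\tag{A.8}
$$

with $\gamma^2=3$ for the orthogonal design and $\gamma^2=8$ for the ternary design.

*The orthogonal design.* Let $\Gamma$ be an $N\times N$ matrix of independent standard normal variables, with polar decomposition $\Gamma=O(\Gamma'\Gamma)^{1/2}$. Then $O$ is uniform on the orthogonal group and independent of $\Gamma'\Gamma$. By invariance, $E(\Gamma\mid O)=(Es)O$, where $s$ is a uniformly chosen singular value of $\Gamma$.

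We have $Es^2=N$ and $Es^4=N(2N+1)\le3N^2$. Hölder's inequality gives $Es\ge(Es^2)^{3/2}/(Es^4)^{1/2}\ge\sqrt{N/3}$. Jensen's inequality now gives (A.8) for $\sqrt N\,O$, and hence for its first $b$ rows.

*The ternary design.* Write $\xi=(x-\tilde x)/2$, where $x$ and $\tilde x$ are independent vectors of independent signs. Fix the matrix $R$ with rows $y_1',\dots,y_{a-1}'$. Each coordinate of $Rx$ has at most $N+1$ possible values, so

$$
\Pr(R\xi=0)=\sum_v\Pr(Rx=v)^2\ge(N+1)^{-(a-1)}.
$$

Hoeffding's inequality and the assumption on $b$ give

$$
\Pr(|\xi|^2<N/4)\le e^{-N/8}\le(N+1)^{-b}.
$$

Hence $\Pr(|\xi|^2\ge N/4\mid R\xi=0)\ge\frac12$. In particular, (4.1) has positive probability.

For $w\in\mathbb R^N$, put $\psi(v)=E[e^{w'x/2}1\{Rx=v\}]$. By symmetry of $\tilde x$ and the Cauchy–Schwarz inequality,

$$
E[e^{w'\xi}1\{R\xi=0\}]=\sum_v\psi(v)\psi(-v)\le\sum_v\psi(v)^2=E[e^{w'(x+\tilde x)/2}1\{R\xi=0\}].
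$$

Given $\xi$, the vector $(x+\tilde x)/2$ vanishes on the support of $\xi$ and consists of independent signs elsewhere. It follows that

$$
E(e^{w'\xi}\mid R\xi=0)\le e^{|w|^2/2}.
$$

Given $R$, the vector $y_a$ is symmetric, its density relative to the law of $\xi$ given $R\xi=0$ is at most 2, and $\sqrt N/|y_a|\le2$. Applying the density bound to the nonnegative function $\cosh-1$, we obtain

$$
E\bigl\{\exp(\sqrt N\,w'y_a/|y_a|)\mid R\bigr\}\le E\{\cosh(2w'y_a)\mid R\}\le1+2(e^{2|w|^2}-1)\le e^{4|w|^2}.
$$

Successive conditioning on the rows proves (A.8).

*The variance.* In both designs $BB'=NI$, which gives exactness on blocks. The distribution of $B$ is unchanged by reversing the sign of a row or column, and by permuting the columns. Its entries are therefore uncorrelated, with mean 0 and variance 1. In particular, $EG=I$.

The terms in

$$
\Delta(M)=\frac2N\sum_{k<\ell}\operatorname{tr}(B_k'M_{k\ell}B_\ell)
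$$

are uncorrelated, because the blocks are independent and have mean 0. The variance of the $(k,\ell)$ trace is $E\|M_{k\ell}B_\ell\|_F^2=N\|M_{k\ell}\|_F^2$. This proves (1.2).

*The tails.* Fix $J$. Let $U_J$ and $U_{J^c}$ be the rows of $U$ in the blocks inside and outside $J$. Let $M_J$ be the corresponding off-diagonal submatrix of $M$, with singular values $s_i\le\|M\|$. Then $\Delta_J=\operatorname{tr}(U_J'M_JU_{J^c})/N$. The matrices $U_J$ and $U_{J^c}$ are independent, and each satisfies the analogue of (A.8).

Let $\Gamma$ be an independent standard normal matrix of the same size as $U_J$, and put $\tau=4\lambda\gamma^2/N$. Applying (A.8) first to $U_J$ and then to $U_{J^c}$ gives

$$
Ee^{4\lambda\Delta_J}
\le E\exp\Bigl\{\frac{4\lambda\gamma}N\operatorname{tr}(\Gamma'M_JU_{J^c})\Bigr\}
\le E\exp\Bigl(\frac{\tau^2}2\|M_J'\Gamma\|_F^2\Bigr)
=\prod_i(1-\tau^2s_i^2)^{-N/2},
$$

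provided that $|\lambda|\le N/(8\gamma^2\|M\|)$. In this range $\tau^2s_i^2\le\frac14$, so the product is at most $\exp(N\tau^2\|M_J\|_F^2)$. Since $\|M_J\|_F^2\le\frac12\|M\|_F^2$, (A.2) and Jensen's inequality give

$$
Ee^{\lambda\Delta(M)}\le\exp(8\lambda^2\gamma^4\|M\|_F^2/N).
$$

Now take

$$
\lambda=\min\left\{\frac{Nt}{16\gamma^4\|M\|_F^2},\ \frac N{8\gamma^2\|M\|}\right\}.
$$

Markov's inequality, applied to $M$ and $-M$, yields $\Pr\{|\Delta(M)|\ge t\}\le2e^{-\lambda t/2}$. This proves (1.3) with $A=32\gamma^4$, which equals 288 for the orthogonal design and 2048 for the ternary design. ∎

## References

Anitescu, M., Chen, J. and Wang, L. (2012). A matrix-free approach for solving the parametric Gaussian process maximum likelihood problem. *SIAM J. Sci. Comput.* **34** A240–A262.

Avron, H. and Toledo, S. (2011). Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM* **58** Art. 8.

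Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* **296** 625–635.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* **1** 319–325.

Bekas, C., Kokiopoulou, E. and Saad, Y. (2007). An estimator for the diagonal of a matrix. *Appl. Numer. Math.* **57** 1214–1229.

Cortinovis, A. and Kressner, D. (2022). On randomized trace estimates for indefinite matrices with an application to determinants. *Found. Comput. Math.* **22** 875–903.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49** 906–931.

Epperly, E. N. W., Kressner, D. and Nakatsukasa, Y. (2026). Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.

Fandina, O. N., Høgsgaard, M. M. and Larsen, K. G. (2023). The fast Johnson–Lindenstrauss transform is even faster. In *Proceedings of the 40th International Conference on Machine Learning*.

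Ferber, A., Jain, V. and Zhao, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.* **31** 455–477.

Frommer, A., Rinelli, M. and Schweitzer, M. (2023). Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. arXiv:2308.07722.

Grayson, D. R. (1984). Reduction theory using semistability. *Comment. Math. Helv.* **59** 600–634.

Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* **19** 433–450.

Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021). Hutch++: Optimal stochastic trace estimation. In *Symposium on Simplicity in Algorithms* 142–155.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* **47** 124–133.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

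Regev, O. and Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. *Ann. of Math.* **199** 1–49.

Roosta-Khorasani, F. and Ascher, U. (2015). Improved bounds on sample size for implicit matrix trace estimators. *Found. Comput. Math.* **15** 1187–1212.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

Stathopoulos, A., Laeuchli, J. and Orginos, K. (2013). Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. *SIAM J. Sci. Comput.* **35** S299–S322.

Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.* **7** 1162–1191.

Stuhler, U. (1976). Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Arch. Math.* **27** 604–610.

Tropp, J. A. (2012). A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields* **153** 759–769.

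Wimmer, K., Wu, Y. and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112.
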